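# Optimal Cold-Start Regret for Graph Filters Over Expanding Graphs With Hidden Node Fitness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph filter can predict the signal at an incoming node before its edges are known, by using a random attachment rule in their place. The regret bound of Das and Isufi for this task grows at least linearly in the number $T$ of incoming nodes, however good the rule is. It also contains an uncontrolled distance between two filter trajectories. We give one learner with stronger guarantees for the same regret. On arbitrary sequences, it pays only the actual mismatch of a rule. The remainder is $O(\log T)$ for any mixture of supplied rules, and $\tilde O(1+T^{1/3}V^{2/3})$ for any rule of variation $V$ chosen in hindsight. Our main result concerns graphs in which every node has an arbitrary hidden fitness, so that the unknowns outnumber the rounds. There, the learner comes within $O(\Lambda\log(eT/\Lambda))$ of an oracle that knows the growth law, where $\Lambda\in[1,T/2]$ is the logarithmic growth of the total attachment weight. This is optimal up to a constant. For bounded fitness the optimal remainder is $\Theta(\log^2T)$, while learners that ignore the revealed edges pay $\Omega(T^{1/3})$.

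**Index Terms:** Graph filters, expanding graphs, online learning, minimax regret.

## I. Introduction

Graph filters combine shifted copies of a signal through a few coefficients, which can be reused on a graph of any size [1], [2]. This makes them natural predictors for networks that gain nodes over time. In a cold start, however, the prediction is due before the edges of the new node are seen. A recommender, for instance, must serve a user who has rated nothing.

The usual remedy is to replace the edges by an attachment rule, and this raises three difficulties. $(i)$ Part of the loss is unavoidable, and a guarantee should separate it from the part that can be learned. $(ii)$ The rule is typically wrong, because nodes differ in a fitness that the topology does not show [3]. $(iii)$ Each arrival brings a new unknown fitness but only a few observed edges.

Earlier work falls into three groups. *Filtering methods* learn the coefficients online with known attachments [4] or with stochastic ones [5]. The closest result is Theorem 1 of Das and Isufi [5], recalled in (4) below. They also propose correcting the filter once the edges are revealed, without a regret bound for that variant. The later work [6] trains a filter policy by reinforcement learning and evaluates it experimentally. We know of no earlier improvement of (4).

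*Tracking methods* compete with drifting predictors. For the squared loss, the optimal rate against sequences of variation $V$ is $T^{1/3}V^{2/3}$ up to logarithms [7]; see also [8]. We use this result as a component. We also show that the $T^{1/3}$ rate can be reduced to $\log^2T$ when the drift is caused by hidden fitness.

*Estimation methods* fit the fitness values by regularized likelihood [9], or estimate a parametric attachment function [10]. We estimate only the vector that the filter needs. Our estimator is inspired by product-limit estimation from truncated data [11], [12], since an edge can only reveal a node that has already arrived. That theory treats independent samples, whereas here each sample changes the population from which the next one is drawn.

We make three contributions.

1. We estimate the mean filter input under arbitrary, adaptively chosen fitness values, with no bound on their size (Proposition 2).
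2. We give a learner that improves (4) under the hypotheses of [5]. Under hidden fitness, it matches an oracle up to an explicit remainder (Theorem 1).
3. We prove that this remainder is optimal, and that the revealed edges are needed to attain it (Theorem 2).

Sec. II sets up the problem. Sec. III develops the estimator and Sec. IV the filter. Sec. V gives the lower bounds and Sec. VI concludes. The appendices contain the proofs.

## II. Problem Formulation

A graph $\mathcal G_0$ with $N_0$ nodes receives nodes $v_1,\dots,v_T$, and $N_t=N_0+t$. Node $v_t$ has a signal value $x_t$ and an attachment vector $a_t\in\mathbb R_+^{N_{t-1}}$. As in [5], the adjacency matrix and the graph signal grow as

$$
A_t=\begin{bmatrix}A_{t-1}&0\\ a_t^\top&0\end{bmatrix},\qquad \mathbf x_t=\begin{bmatrix}\mathbf x_{t-1}\\ x_t\end{bmatrix}. \tag{1}
$$

Norms are Euclidean unless marked. Vectors of different lengths are compared after padding with zeros.

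### A. Filtering at the Incoming Node

Let $\Phi_t=[\mathbf x_{t-1},A_{t-1}\mathbf x_{t-1},\dots,A_{t-1}^{K-1}\mathbf x_{t-1}]$. A filter $h\in\mathbb R^K$ outputs $z_t^\top h$ at $v_t$, where $z_t=\Phi_t^\top a_t$. Since (1) is block triangular, the row of $\Phi_t$ belonging to node $i$ never changes after that node arrives. We denote it by $\phi_i^\top$.

For $\mu\ge0$, the deterministic loss is

$$
l_t^d(h)=\tfrac12(z_t^\top h-x_t)^2+\mu\|h\|^2 .
$$

An attachment rule $(p,w)$ consists of edge probabilities and edge weights. It has mean $b=w\circ p$ and covariance $\Sigma=\operatorname{diag}(w\circ w\circ p\circ(\mathbf 1-p))$. Its output is $b^\top\Phi_th$, and its stochastic loss is

$$
l_t^s(h;p,w)=\tfrac12(b^\top\Phi_th-x_t)^2+\tfrac12h^\top\Phi_t^\top\Sigma\Phi_th+\mu\|h\|^2 . \tag{2}
$$

### B. Online Learning and Regret

At time $t$, the learner is supplied with $J\ge1$ arbitrary rules, with means $b_{1,t},\dots,b_{J,t}$. It knows the constants in the following assumptions.

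**Assumption 1.** Each $a_t$ has at most $M_{\max}$ nonzero entries. Its entries and the supplied weights lie in $[0,w_h]$.

**Assumption 2.** Filters belong to $\mathcal H=\{h:\|h\|\le H\}$.

**Assumption 3.** We have $|x_t|\le X$ and $\|\phi_i\|\le D$.

The analysis in [5] uses the bounds $|z_t^\top h-x_t|\le R$ and $\|\Phi_th\|\le Y$ on $\mathcal H$. These imply Assumption 3 with $X=R$ and $D=Y/H$. We put $Z=M_{\max}w_hD$, so that $\|z_t\|\le Z$.

Let $\mathcal B_t$ be the convex hull of the supplied means and of all attachment vectors allowed by Assumption 1. The learner picks a filter $h_t\in\mathcal H$ and a rule $(p_t,w_t)$ with mean in $\mathcal B_t$. Only then are $x_t$ and $a_t$ revealed. Following [5], the regret is measured against a filter that sees the true attachments:

$$
R_{s,T}(h^\star)=\sum_{t=1}^T\big[l_t^s(h_t;p_t,w_t)-l_t^d(h^\star)\big]. \tag{3}
$$

The learner S-OGF of [5] plays one supplied rule and takes gradient steps of size $\eta$. With $\nu_t=\|p_t\|^2+M_{\max}$, the cumulative form of [5, Thm. 1] is

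$$
R_{s,T}(h^\star)\le\sum_{t=1}^T\Big[w_h^2Y^2\nu_t+2Rw_hY\sqrt{\nu_t}+w_h^2Y^2\bar\sigma_t^2+L_d\|h_t-h_t^d\|\Big]+\frac{\|h^\star\|^2}{2\eta}+\frac{\eta L_d^2T}{2}. \tag{4}
$$

Here $\bar\sigma_t^2=\max_i[p_t]_i(1-[p_t]_i)$, $L_d$ is a Lipschitz constant, and $h_t^d$ is the iterate of a learner that knows the attachments. No bound on $\|h_t-h_t^d\|$ is derived there.

We measure a sequence of means $b=(b_t)$ by its actual *mismatch*

$$
\Gamma_T(h,b)=\frac12\sum_{t=1}^T\big[(b_t^\top\Phi_th-x_t)^2-(a_t^\top\Phi_th-x_t)^2\big].
$$

We will also use

$$
c_t=\max_{b\in\mathcal B_t}\|\Phi_t^\top b\|,\qquad \kappa_t=1+2\mu/c_t^2,
$$

with $\kappa_t=1$ if $c_t=0$.

### C. Growth With Hidden Fitness

The next two assumptions are needed only for the results in expectation. The growth process is then random and does not react to the learner. Let $\mathcal F_{t-1}$ contain everything, observed or hidden, that is determined before $(a_t,x_t)$ is drawn. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

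The learner computes *scores* $g_{t,i}\ge0$ from the past. They are nondecreasing in $t$, and $g_{t,i}=0$ if node $i$ is not in $\mathcal G_{t-1}$. The learner is also given a mean weighted degree $W\in(0,M_{\max}w_h]$.

**Assumption 4.** Each node has a hidden fitness $f_i\ge0$, fixed when it joins the graph, and

$$
\mathbb E_t[a_t]_i=W\frac{f_ig_{t,i}}{S_t},\qquad S_t=\sum_if_ig_{t,i}>0,\qquad \Lambda:=\mathbb E\log\frac{S_T}{S_1}<\infty .
$$

**Assumption 5.** For an unknown $h^\circ\in\mathcal H$, we have $\mathbb E[x_t\mid\mathcal F_{t-1},a_t]=z_t^\top h^\circ$.

The fitness of a node may depend on its signal, its edges and the entire past. Only the mean of $a_t$ is specified, so the edges may be dependent. Constant scores give a distorted uniform rule, and degree scores give the Bianconi–Barabási model [3]. Any rule with positive entries can be rescaled over time to give nondecreasing scores.

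Put $m_t=\mathbb E_tx_t$ and

$$
R_T^\circ(h^\star)=\mathbb E\sum_{t=1}^T\Big[\frac{x_t^2}2-\frac{m_t^2}{2\kappa_t}-l_t^d(h^\star)\Big].
$$

**Proposition 1.** *Under Assumptions 1–3 and 5, a learner with outputs $y_t$ satisfies*

$$
\Delta_T:=\mathbb E R_{s,T}(h^\star)-R_T^\circ(h^\star)\ \ge\ \sum_{t=1}^T\mathbb E\frac{(\kappa_ty_t-m_t)^2}{2\kappa_t}. \tag{5}
$$

*An oracle that knows the growth law and $\mathcal F_{t-1}$ attains $\Delta_T=0$.*

*Proof:* See Appendix B. ∎

Thus $R_T^\circ$ is exactly the unavoidable part of (3). For $\mu=0$,

$$
R_T^\circ(h^\circ)=\tfrac12\sum_t\mathbb E\operatorname{Var}(z_t^\top h^\circ\mid\mathcal F_{t-1})=\mathbb E\,\Gamma_T\big(h^\circ,(\mathbb E_ta_t)\big), \tag{6}
$$

which is generally linear in $T$. We call $\Delta_T$ the *excess regret*. It does not depend on $h^\star$.

**Problem statement:** *Find one learner whose regret is close to the smallest mismatch on every sequence, and whose excess regret has the optimal order under hidden fitness.*

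## III. Online Attachment Learning

The filter needs the fitness values only through $\bar z_t=\mathbb E_tz_t$. We build estimates $\hat z_t$ of this vector recursively. Once $a_n$ is revealed, form for every $r<n$

$$
G_{n,r}=\sum_{i:\,g_{n,i}>0}[a_n]_i\Big(1-\frac{g_{r,i}}{g_{n,i}}\Big)\Big(\phi_i-\frac{\hat z_r}W\Big). \tag{7}
$$

If $\hat z_r$ were exact, $G_{n,r}$ would be an unbiased estimate of $\bar z_n-\bar z_r$. It has small variance when little attachment weight was added between times $r$ and $n$. For constant scores, it vanishes unless $v_n$ attaches to one of $v_r,\dots,v_{n-1}$.

For each starting time $\tau<t$, we correct the running mean by these differences:

$$
q_t^\tau=\frac1{t-\tau}\sum_{n=\tau}^{t-1}z_n+\sum_{\tau\le r<n<t}\frac{G_{n,r}}{(t-r)(t-r-1)},\qquad q_t^t=0. \tag{8}
$$

Let $\Pi_t$ be the projection onto the centered ball of radius $\min\{WD,c_t\}$. We average over the starting times with the restart weights of Willems [13]. Beginning with $\omega_1(1)=1$, set

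$$
\hat z_t=\sum_{\tau\le t}\omega_t(\tau)\,\Pi_tq_t^\tau . \tag{9}
$$

After seeing $z_t$, form a probability vector $\tilde\omega_t$ and the new weights by

$$
\tilde\omega_t(\tau)\propto\omega_t(\tau)\,e^{-\|\Pi_tq_t^\tau-z_t\|^2/(8Z^2)},\qquad \omega_{t+1}(\tau)=\frac{t-\tau+1}{t-\tau+2}\,\tilde\omega_t(\tau). \tag{10}
$$

The remaining mass goes to $\omega_{t+1}(t+1)$. Neither $T$ nor $\Lambda$ is an input.

**Proposition 2.** *Under Assumptions 1, 3 and 4,*

$$
\sum_{t=1}^T\mathbb E\|\hat z_t-\bar z_t\|^2\le640\,Z^2(1+\Lambda)\log\Big(e\Big\lceil\frac T{1+\Lambda}\Big\rceil\Big).
$$

*Proof:* See Appendix A. ∎

The difficulty is that (7) feeds earlier errors back into the estimate. We show that this feedback is dominated by a mixture of Hilbert matrices. It is therefore a contraction on every period in which $\log S_t$ grows by at most $1/(2\pi)$.

## IV. Fitness-Adaptive Online Filtering

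The loss (2) is not jointly convex in the filter and the rule. We avoid this by choosing the output first. Let $b_t^\sharp\in\mathcal B_t$ attain $c_t$. Any output $y$ with $|y|\le Hc_t$ is produced by

$$
p_t=\mathbf 1,\qquad w_t=b_t^\sharp,\qquad h_t=y\,\Phi_t^\top b_t^\sharp/c_t^2, \tag{11}
$$

with $h_t=0$ if $c_t=0$. This choice has no variance term and uses the least filter energy. It is a device for producing $y$, and is not an estimate of $a_t$. For $\mu=0$, the resulting loss is simply $\frac12(y-x_t)^2$.

We choose the output by a linear regression on surrogate labels $\xi_t\in[-2X,2X]$. These labels account for the constraint on the output, in the spirit of [14]. Let $\hat\xi_t$ be the forecast of $\xi_t$ made by the follow-the-leading-history tracker analyzed in [7]. Stack the $d=K(J+1)+1$ features

$$
\psi_t=\frac1X\Big(H\Phi_t^\top b_{1,t},\ \dots,\ H\Phi_t^\top b_{J,t},\ \frac{H\hat z_t}{\kappa_t},\ \hat\xi_t\Big). \tag{12}
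$$

**Algorithm 1: Fitness-Adaptive Online Graph Filtering (FA-OGF).** For $t=1,2,\dots$:

1. Compute $\hat z_t$ by (9) and $\psi_t$ by (12).
2. Form the Vovk–Azoury–Warmuth forecast $\tilde y_t=\psi_t^\top\big(I+\sum_{s\le t}\psi_s\psi_s^\top\big)^{-1}\sum_{s<t}\xi_s\psi_s$.
3. Clip $\tilde y_t$ to magnitude at most $\min\{Hc_t,X/\kappa_t\}$, call the result $y_t$, and play (11) with $y=y_t$.
4. Observe $x_t$. If $(\tilde y_t-y_t)(x_t-\kappa_ty_t)>0$, set $\xi_t=y_t$. Otherwise set $\xi_t=x_t-(\kappa_t-1)y_t$.
5. Observe $a_t$, and update (7), (10) and the tracker.

With the sums $\sum_nG_{n,r}$ stored, all $q_t^\tau$ are obtained by suffix sums. Given the scores and $b_t^\sharp$, a round costs $O((M_{\max}+J)KN_t+d^2)$.

**Remark 1.** The vector $b_t^\sharp$ can be taken to be a supplied mean, or $w_h$ times the indicator of at most $M_{\max}$ nodes. For $M_{\max}=1$, the best node is found by a running maximum of $\|\phi_i\|$. For larger $M_{\max}$, one searches over subsets. If the learner may place parallel edges, the running maximum again suffices, and the proofs apply unchanged to the enlarged set $\mathcal B_t$.

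**Regret analysis.** Define

$$
\rho_T=\frac{X^2}2+2X^2d\,\log\Big(1+2T+T\Big(\frac{Hw_hDN_T}X\Big)^2\Big).
$$

This is $O(KJ\log T)$ when the other parameters are fixed.

**Theorem 1.** *Under Assumptions 1–3, FA-OGF has all of the following properties, for every $T$ and every $h^\star\in\mathcal H$.*

*(a) On every sequence, for every fixed convex combination $b_t=\sum_j\alpha_jb_{j,t}$,*

$$
R_{s,T}(h^\star)\le\Gamma_T(h^\star,b)+\rho_T .
$$

*(b) On every sequence, for all means $b_t\in\mathcal B_t$, even if chosen in hindsight,*

$$
R_{s,T}(h^\star)\le\Gamma_T(h^\star,b)+\rho_T+\tilde O\big(X^2+X^{4/3}T^{1/3}(HDV)^{2/3}\big),
$$

*where $V=\sum_{t<T}\|b_{t+1}-b_t\|_1$ and $\tilde O$ hides powers of $\log T$.*

*(c) If Assumptions 4 and 5 also hold, then*

$$
0\le\mathbb ER_{s,T}(h^\star)-R_T^\circ(h^\star)\le\rho_T+320H^2Z^2(1+\Lambda)\log\Big(e\Big\lceil\frac T{1+\Lambda}\Big\rceil\Big).
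$$

*Proof:* See Appendix B. ∎

The three parts improve (4) in successive steps.

- Part (a) removes the variance term, the distance between trajectories and the step-size terms. It also covers the nonconvex ensemble of [5]. Mixing $M$ probability vectors and $M$ weight vectors gives a convex combination of $J=M^2$ means.
- Part (b) frees the leading term from the supplied rules. For example, $b_t=Ws_t/\|s_t\|_1$ has $V\le2W\log(\|s_T\|_1/\|s_1\|_1)$ whenever the nonnegative vectors $s_t$ are nondecreasing. The learner need not know them.
- Part (c) has the smallest possible leading term for each growth process. Parts (a) and (b) follow from known regression bounds once the problem is made scalar. Part (c) rests on Proposition 2.

**Corollary 1.** *Under the hypotheses of (4), with its rule as the supplied rule, FA-OGF satisfies*

$$
R_{s,T}(h^\star)\le\sum_{t=1}^T\Big[\tfrac12w_h^2Y^2\nu_t+Rw_hY\sqrt{\nu_t}\Big]+\rho_T .
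$$

**Corollary 2.** *Let Assumptions 1–5 hold with uniform scores, or with scores equal to one plus the number of incident edges. If the ratio of the largest to the smallest fitness is at most polynomial in $T$, then $\Delta_T=O(\log^2T+KJ\log T)$.*

*Proof:* See Appendix B. ∎

## V. Lower Bounds

All our lower bounds hold for trees with binary signals. The starting graph has two nodes, with signals $+1$ and $-1$. Each incoming node picks one parent with unit weight. It copies the parent's sign with probability $3/4$ and flips it otherwise. Thus $K=M_{\max}=w_h=W=X=D=1$ and $H=h^\circ=1/2$. The scores and the supplied rule are uniform.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold with $c_\mu=c/(1+2\mu)$, for all sufficiently large $T$. Learners may be randomized.*

*(a) For each integer $\Lambda\in[1,T/2]$, some process satisfying Assumptions 1–5 with this $\Lambda$ forces $\Delta_T\ge c_\mu\Lambda\log(eT/\Lambda)$ on every learner.*

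*(b) Some process satisfying Assumptions 1–5, with all $f_i\in[1/2,3/2]$, forces $\Delta_T\ge c_\mu\log^2T$ on every learner.*

*(c) Some process satisfying Assumptions 1–5, with all $f_i\in[1/2,3/2]$, forces $\Delta_T\ge c_\mu T^{1/3}$ on every learner whose outputs depend on the past only through the signal values.*

*(d) For each $V\in[1,T]$, some process satisfying Assumptions 1–3 and 5, whose means $\mathbb E_ta_t$ have variation at most $V$, forces $\Delta_T\ge c_\mu T^{1/3}V^{2/3}$ on every learner.*

*Proof:* See Appendix C. ∎

Parts (a) and (b) show that Theorem 1(c) and Corollary 2 have the optimal order in $T$ and $\Lambda$. Part (c) shows that this order cannot be reached by tracking the signal alone. By (6), part (d) shows that Theorem 1(b) is optimal up to logarithms.

**Remark 2.** Learning the filter alone can leave a linear excess. Give fitness one to positive nodes and zero to negative nodes. Then $m_t=1/2$ and the average signal tends to $1/2$. With the uniform rule, any filter in $\mathcal H$ outputs at most $1/4+o(1)$. For $\mu=0$, (5) gives $\Delta_T\ge(1/32-o(1))T$ for S-OGF and for its prediction-correction variant. Since $\Lambda\le\log T$, FA-OGF has $\Delta_T=O(\log^2T)$.

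## VI. Conclusion

We separated the cold-start regret of a graph filter into an unavoidable term and a learnable remainder, and found the optimal order of the remainder under hidden fitness. For bounded fitness this order is $\log^2T$, although the model gains a new parameter in every round. The same learner improves the earlier bound on arbitrary sequences.

The results are theoretical, and we have not optimized the constants or the dependence on $K$ and $J$. Theorem 1(b) and (c) use the directed expansion (1), and part (c) assumes that the scores and $W$ are known. Undirected growth, where old rows of $\Phi_t$ change, remains open.

## Appendix A: Proof of Proposition 2

Put $\varepsilon_t=\hat z_t-\bar z_t$ and $\mathcal E=\sum_t\mathbb E\|\varepsilon_t\|^2$, which is finite. Let $\lambda_t=\log(S_t/S_{t-1})\ge0$ and $L=\lceil T/(1+\Lambda)\rceil$. Assumption 4 gives

$$
\bar z_t=\frac W{S_t}\sum_if_ig_{t,i}\phi_i .
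$$

Hence $\|\bar z_t\|\le WD\le Z$. Also $\|\bar z_t\|\le c_t$, because $\mathbb E_ta_t\in\mathcal B_t$. So $\Pi_t$ does not increase distances to $\bar z_t$.

**Epochs.** The first epoch starts at time 1. After an epoch starting at $\tau$, the next starts at the first $t>\tau$ such that $t=\tau+L$ or $\log(S_t/S_\tau)>1/(2\pi)$. Let $\tau(t)$ be the start of the epoch containing $t$. It is $\mathcal F_{t-1}$-measurable. The number $Q$ of epochs in $[1,T]$ satisfies

$$
\mathbb EQ\le1+T/L+2\pi\Lambda\le8(1+\Lambda). \tag{13}
$$

Apply Lemma 3 to these epochs. For every $\mathcal F_{t-1}$-measurable $v$, we have $\mathbb E\|v-z_t\|^2=\mathbb E\|v-\bar z_t\|^2+\mathbb E\|z_t-\bar z_t\|^2$. Therefore

$$
\mathcal E\le\sum_t\mathbb E\|q_t^{\tau(t)}-\bar z_t\|^2+16Z^2\log(eL)\,\mathbb EQ . \tag{14}
$$

**Error decomposition.** By (7) and Assumption 4,

$$
\mathbb E_nG_{n,r}=\frac1{S_n}\sum_if_i(g_{n,i}-g_{r,i})(W\phi_i-\hat z_r)=\bar z_n-\bar z_r-\Big(1-\frac{S_r}{S_n}\Big)\varepsilon_r . \tag{15}
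$$

The weights in (8) telescope:

$$
\sum_{r=\tau}^{n-1}\frac1{(t-r)(t-r-1)}=\frac1{t-n}-\frac1{t-\tau}. \tag{16}
$$

It follows that

$$
\frac1{t-\tau}\sum_{n=\tau}^{t-1}\bar z_n+\sum_{\tau\le r<n<t}\frac{\bar z_n-\bar z_r}{(t-r)(t-r-1)}=\sum_{n=\tau}^{t-1}\frac{\bar z_n}{t-n}-\sum_{r=\tau}^{t-2}\frac{\bar z_r}{t-r}=\bar z_{t-1}. \tag{17}
$$

Write $q_t^\tau=\sum_{n=\tau}^{t-1}U_{t,n}^\tau$, where

$$
U_{t,n}^\tau=\frac{z_n}{t-\tau}+\sum_{r=\tau}^{n-1}\frac{G_{n,r}}{(t-r)(t-r-1)} .
$$

For $\tau=\tau(t)<t$, (15) and (17) give $q_t^\tau-\bar z_t=\delta_t+\zeta_t-\beta_t$, with

$$
\delta_t=\bar z_{t-1}-\bar z_t,\qquad \zeta_t=\sum_{n=\tau}^{t-1}\big(U^\tau_{t,n}-\mathbb E_nU^\tau_{t,n}\big),\qquad \beta_t=\sum_{\tau\le r<n<t}\frac{(1-S_r/S_n)\,\varepsilon_r}{(t-r)(t-r-1)} .
$$

The conditional expectations are taken for fixed $\tau$, before substituting $\tau(t)$. For $t=\tau(t)$, the same identity holds with $\delta_t=-\bar z_t$ and $\zeta_t=\beta_t=0$.

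**The first term.** The scores are nondecreasing. Hence $\bar z_t$ is a convex combination of $\bar z_{t-1}$, with weight $S_{t-1}/S_t$, and a vector of norm at most $Z$. This gives $\|\delta_t\|\le2Z\lambda_t$ for $t>\tau(t)$. Within an epoch these $\lambda_t$ sum to at most $1/(2\pi)$, and the first round contributes at most $Z^2$. Thus

$$
\sum_t\|\delta_t\|^2\le2Z^2Q. \tag{18}
$$

**The second term.** Write $1-g_{r,i}/g_{n,i}=\sum_{s=r+1}^n(g_{s,i}-g_{s-1,i})/g_{n,i}$, and recall that $\|\phi_i-\hat z_r/W\|\le2D$. By (16), the sum over $r$ in $U_{t,n}^\tau$ has norm at most

$$
2D\sum_{s=\tau+1}^n\frac{k_s}{t-s},\qquad k_s=\sum_{i:\,g_{n,i}>0}[a_n]_i\frac{g_{s,i}-g_{s-1,i}}{g_{n,i}}\ge0 .
$$

Here $\sum_sk_s\le\|a_n\|_1\le M_{\max}w_h$ and $\mathbb E_nk_s=W(S_s-S_{s-1})/S_n\le W\lambda_s$. The Cauchy–Schwarz inequality then yields

$$
\mathbb E_n\|U_{t,n}^\tau\|^2\le\frac{2Z^2}{(t-\tau)^2}+8Z^2\sum_{s=\tau+1}^n\frac{\lambda_s}{(t-s)^2}. \tag{19}
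$$

Fix $\tau$ and let $\chi_n=1\{\tau(n)=\tau\}$ for $n\ge\tau$. These indicators are predictable and nonincreasing. On the event $\chi_t=1$, $\zeta_t$ equals the martingale sum $\sum_{n=\tau}^{t-1}\chi_n(U^\tau_{t,n}-\mathbb E_nU^\tau_{t,n})$. Orthogonality of the increments, (19), and $\chi_n\le\chi_s$ for $s\le n$ give

$$
\mathbb E\big[\chi_t\|\zeta_t\|^2\big]\le\mathbb E\Big[\frac{2Z^2\chi_\tau}{t-\tau}+8Z^2\sum_{\tau<s<t}\frac{\chi_s\lambda_s}{t-s}\Big].
$$

Sum over $t\le T$ with $\tau<t<\tau+L$. Each harmonic sum is at most $\log(eL)$, and $\sum_{s>\tau}\chi_s\lambda_s\le\chi_\tau/(2\pi)$. Summing next over $\tau$, and using $2+4/\pi\le4$, we obtain

$$
\sum_t\mathbb E\|\zeta_t\|^2\le4Z^2\log(eL)\,\mathbb EQ . \tag{20}
$$

**The third term.** For $r<n<t$ we have $1-S_r/S_n\le\sum_{r<s<t}\lambda_s$, and there are $t-r-1$ such values of $n$. So, for $t$ in an epoch $I$ starting at $\tau$,

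$$
\|\beta_t\|\le\sum_{s\in I,\ s>\tau}\lambda_s\,1\{t>s\}\sum_{\tau\le r<s}\frac{\|\varepsilon_r\|}{(t-s)+(s-r)} .
$$

Hilbert's inequality [15, Ch. IX] states that the matrix $(1/(i+j))_{i,j\ge1}$ has operator norm at most $\pi$ on $\ell_2$. Apply it for each $s$ and use the triangle inequality:

$$
\Big(\sum_{t\in I}\|\beta_t\|^2\Big)^{1/2}\le\pi\sum_{s\in I,\ s>\tau}\lambda_s\Big(\sum_{r\in I}\|\varepsilon_r\|^2\Big)^{1/2}\le\frac12\Big(\sum_{r\in I}\|\varepsilon_r\|^2\Big)^{1/2}.
$$

This holds on every sample path. Squaring and summing over the epochs gives

$$
\sum_t\mathbb E\|\beta_t\|^2\le\mathcal E/4. \tag{21}
$$

Finally, $\|\delta+\zeta-\beta\|^2\le4\|\delta\|^2+4\|\zeta\|^2+2\|\beta\|^2$. Substituting (18), (20) and (21) into (14) yields

$$
\mathcal E\le40Z^2\log(eL)\,\mathbb EQ+\mathcal E/2 .
$$

The claim follows from (13). ∎

## Appendix B: Proofs of Proposition 1, Theorem 1 and the Corollaries

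Define the scalar loss

$$
\ell_t(y)=\tfrac12\kappa_ty^2-x_ty+\tfrac12x_t^2 .
$$

**Proposition 1.** For $\mathcal F_{t-1}$-measurable $y$,

$$
\mathbb E_t\ell_t(y)=\frac{\mathbb E_tx_t^2}2-\frac{m_t^2}{2\kappa_t}+\frac{(\kappa_ty-m_t)^2}{2\kappa_t}. \tag{22}
$$

Together with Lemma 1, this proves (5). Assumption 5 gives $m_t=\bar z_t^\top h^\circ$, so $|m_t/\kappa_t|\le Hc_t$. The oracle plays (11) with $y=m_t/\kappa_t$. ∎

**Theorem 1.** We use two published bounds. Both hold for every label sequence with $|\xi_t|\le B$, and Lemma 2 allows $B=2X$.

First, the Vovk–Azoury–Warmuth forecast satisfies, for all $u\in\mathbb R^d$ [16, Thm. 11.8],

$$
\sum_t\big[(\tilde y_t-\xi_t)^2-(u^\top\psi_t-\xi_t)^2\big]\le\|u\|^2+B^2d\log\Big(1+\frac1d\sum_t\|\psi_t\|^2\Big). \tag{23}
$$

Second, follow-the-leading-history over running means, with learning rate $1/(8B^2)$, has forecasts in $[-B,B]$. For every real sequence $(\theta_t)$ of total variation at most $\Theta$, it satisfies [7, Thm. 1 and Remark 2]

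$$
\sum_t\big[(\hat\xi_t-\xi_t)^2-(\theta_t-\xi_t)^2\big]\le\tilde O\big(B^2+B^{4/3}T^{1/3}\Theta^{2/3}\big). \tag{24}
$$

We have $\|\psi_t\|^2\le(J+1)(Hc_t/X)^2+4$ and $c_t\le w_hDN_T$. So the right side of (23) is at most $2\rho_T$ when $\|u\|\le X$. By Lemmas 1 and 2, whenever $|\theta_t|\le Hc_t$ and $\|u\|\le X$,

$$
\sum_tl_t^s(h_t;p_t,w_t)\le\sum_t\ell_t(\theta_t)+\rho_T+\frac12\sum_t\big[(u^\top\psi_t-\xi_t)^2-(\theta_t-\xi_t)^2\big]. \tag{25}
$$

For (a) and (b), take $\theta_t=b_t^\top\Phi_th^\star$. Lemma 1 gives $\sum_t[\ell_t(\theta_t)-l_t^d(h^\star)]\le\Gamma_T(h^\star,b)$.

In (a), choose $u=(X/H)(\alpha_1h^\star,\dots,\alpha_Jh^\star,0,0)$. Then $u^\top\psi_t=\theta_t$, and the last sum in (25) vanishes.

In (b), choose $u=(0,\dots,0,X)$, so that $u^\top\psi_t=\hat\xi_t$. The rows $\phi_i$ do not change, so $|\theta_{t+1}-\theta_t|\le HD\|b_{t+1}-b_t\|_1$. Now apply (24) with $\Theta=HDV$.

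For (c), take $\theta_t=\hat z_t^\top h^\circ/\kappa_t$ and $u=(X/H)(0,\dots,0,h^\circ,0)$. We have $|\theta_t|\le Hc_t$ by (9), and the last sum in (25) vanishes again. Taking expectations and using (22),

$$
\Delta_T\le\rho_T+\sum_t\mathbb E\frac{\big((\hat z_t-\bar z_t)^\top h^\circ\big)^2}{2\kappa_t}\le\rho_T+\frac{H^2}2\sum_t\mathbb E\|\hat z_t-\bar z_t\|^2 .
$$

Propositions 1 and 2 complete the proof. ∎

**Corollary 1.** Let $b_t$ be the mean of the supplied rule, and put $r_t=z_t^\top h^\star-x_t$ and $s_t=(b_t-a_t)^\top\Phi_th^\star$. Then $\Gamma_T=\sum_t(\frac12s_t^2+r_ts_t)$. Since $a_t$ and $b_t$ are nonnegative, $\|b_t-a_t\|^2\le\|b_t\|^2+\|a_t\|^2\le w_h^2\nu_t$, as in [5, Lemma 2]. Thus $|s_t|\le w_hY\sqrt{\nu_t}$ and $|r_t|\le R$. Apply Theorem 1(a). ∎

**Corollary 2.** The sum of the scores is at least one and grows by at most $2M_{\max}+1$ per round. So $S_T/S_1$ is at most the fitness ratio times $1+(2M_{\max}+1)T$. Hence $\Lambda=O(\log T)$, and Theorem 1(c) applies. ∎

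## Appendix C: Proof of Theorem 2

Let $u_t$ be the conditional mean, given $\mathcal F_{t-1}$, of the signal at the parent of $v_t$. Then $m_t=u_t/2$, $c_t=1$ and $\kappa_t=1+2\mu$. With $\hat u_t=2(1+2\mu)y_t$, (5) becomes

$$
\Delta_T\ge\frac1{8(1+2\mu)}\sum_t\mathbb E(\hat u_t-u_t)^2 .
$$

It suffices to bound this sum from below. We condition on any private randomness of the learner. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Part (a).** Let $B=\lfloor T/\Lambda\rfloor\ge2$ and $t_k=(k-1)B+1$ for $k=1,\dots,\Lambda$. Draw independent $\gamma_k$ uniformly from $(0,1)$. The two starting nodes have fitness one, node $v_{t_k}$ has fitness $S_{t_k}\gamma_k/(1-\gamma_k)$, and all other nodes have fitness zero. Then

$$
\mathbb E\log(S_T/S_1)=-\sum_k\mathbb E\log(1-\gamma_k)=\Lambda .
$$

For $t=t_k+1+j$ with $0\le j\le B-2$, we have $u_t=u_{t_k}+\gamma_k(x_{t_k}-u_{t_k})$. Condition on the history through $t_k$ and on $\gamma_1,\dots,\gamma_{k-1}$. The next $j$ rounds carry information on $\gamma_k$ only through $j$ Bernoulli$(\gamma_k)$ indicators, which record whether the parent is $v_{t_k}$. The mean posterior variance of $\gamma_k$ is therefore $1/(6(j+2))$.

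Moreover, $\mathbb E(x_{t_k}-u_{t_k})^2=1$, because $x_{t_k}^2=1$ and $m_{t_k}=u_{t_k}/2$. Hence

$$
\sum_t\mathbb E(\hat u_t-u_t)^2\ge\frac\Lambda6\sum_{j=2}^B\frac1j\gtrsim\Lambda\log\frac{eT}\Lambda .
$$

**Construction for parts (b) and (c).** Split the arrival times into consecutive blocks $I_k$. Draw independent $\vartheta_k$ with density $2\cos^2(\pi\vartheta)$ on $[-1/2,1/2]$. This density has Fisher information $4\pi^2$. The starting nodes have fitness one, and $v_s$ has fitness $1+\vartheta_kx_s$ for $s\in I_k$. Then $S_t/(t+1)\in[1/2,3/2]$ and $u_t=\sum_if_i\phi_i/S_t$. For fixed data,

$$
\frac{\partial u_t}{\partial\vartheta_k}=\frac1{S_t}\sum_{s\in I_k,\ s<t}(1-x_su_t). \tag{26}
$$

Let $N=t+1$ be the number of existing nodes. Any two nodes have opposite signs with probability at least $1/4$. So the expected number of opposite pairs is at least $\frac14\binom N2\ge N^2/16$. Summing over these unordered pairs,

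$$
1-|u_t|\ge\frac{1-u_t^2}2=\frac2{S_t^2}\sum_{\phi_i\ne\phi_j}f_if_j\ge\frac2{9N^2}\,\#\{\text{opposite pairs}\}.
$$

Thus $\mathbb E(1-|u_t|)\ge1/72$. For every block completed before $t$, (26) gives

$$
\mathbb E\frac{\partial u_t}{\partial\vartheta_k}\ge\frac{|I_k|}{108(t+1)}. \tag{27}
$$

We now use the van Trees argument [17], allowing the target to depend on the data. Let $P_\vartheta$ be the probability mass function of the data used by the learner before $t$. Let $\varpi$ be the prior density and $\partial_\alpha$ the derivative in a fixed direction $\alpha$. The prior vanishes on the boundary. Integrating by parts for each of the finitely many data values gives

$$
\mathbb E\big[(\hat u_t-u_t)\,\partial_\alpha\log(\varpi P_\vartheta)\big]=\mathbb E\,\partial_\alpha u_t .
$$

The likelihood score has mean zero given $\vartheta$. By Cauchy–Schwarz,

$$
\mathbb E(\hat u_t-u_t)^2\ge\frac{(\mathbb E\,\partial_\alpha u_t)^2}{4\pi^2\|\alpha\|^2+\mathbb E(\partial_\alpha\log P_\vartheta)^2}. \tag{28}
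$$

**Part (b).** Take $I_k=\{k^2,\dots,(k+1)^2-1\}$, and let $t\in I_j$ with $j\ge4$. Put $\alpha_k=1/(j-k)$ for $j/2\le k<j$, and $\alpha_k=0$ otherwise. Then $\|\alpha\|^2\le2$ and $\sigma:=\sum_k\alpha_k\asymp\log j$. By (27), $\mathbb E\,\partial_\alpha u_t\gtrsim\sigma/j$.

Let $i_n$ be the parent of $v_n$. Up to factors free of $\vartheta$, the likelihood of all past data is $\prod_{n<t}f_{i_n}/S_n$. The quantity $\partial_\alpha\log S_n$ is the conditional mean of $\partial_\alpha\log f_{i_n}$. The score is therefore a sum of martingale differences, the $n$th having conditional variance at most

$$
\sum_i\frac{(\partial_\alpha f_i)^2}{f_iS_n}\le\frac4n\sum_{k:\,k^2<n}\alpha_k^2|I_k| .
$$

On the support of $\alpha$ we have $k\asymp j$, $|I_k|\asymp j$ and $t-k^2\lesssim j(j-k)$. Hence

$$
\mathbb E(\partial_\alpha\log P_\vartheta)^2\le4\sum_k\alpha_k^2|I_k|\frac{t-k^2}{k^2}\lesssim\sum_k\alpha_k^2(j-k)=\sigma .
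$$

Now (28) gives $\mathbb E(\hat u_t-u_t)^2\gtrsim\sigma/j^2\asymp(\log t)/t$. Summing over $16\le t\le T$ proves (b).

**Part (c).** Use blocks of length $B=\lceil T^{2/3}\rceil$, with $T$ large enough that $B\le T/8$. For $t\in[T/2,T]$, let $\alpha$ be the unit vector of the last block completed before $t$. By (27), $\mathbb E\,\partial_\alpha u_t\gtrsim B/T$.

Since $u_n$ is a function of $\vartheta$ and the earlier signals, the likelihood of the signals alone is $\prod_{n<t}\frac12(1+x_nu_n/2)$. At most $2B$ factors depend on the chosen coordinate, and all of them have $n\ge T/4$. By (26), each has a score of magnitude at most $|\partial_\alpha u_n|\le4B/n\lesssim B/T$. These scores are martingale differences, so

$$
\mathbb E(\partial_\alpha\log P_\vartheta)^2\lesssim B^3/T^2\lesssim1 .
$$

Thus (28) gives $\mathbb E(\hat u_t-u_t)^2\gtrsim T^{-2/3}$. Summing over $t$ proves (c).

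**Part (d).** We use the standard block construction for bounded variation. Let $B=\lceil(T/V)^{2/3}\rceil$ and $\epsilon=1/(2\sqrt B)$. On each block of length $B$, $u_t$ is constant and equals $\pm\epsilon$, with an independent fair sign. Node $v_t$ attaches to the positive starting node with probability $(1+u_t)/2$, and to the negative one otherwise. The mean attachments have variation at most $2\epsilon T/B\le V$.

Let $P_\pm$ be the laws of the first $j<B$ parents in a block under the two signs. The other observations carry no further information on this sign. By Cauchy–Schwarz, the least mean squared error is

$$
\epsilon^2\sum\frac{2P_+P_-}{P_++P_-}\ge\epsilon^2\Big(\sum\sqrt{P_+P_-}\Big)^2=\epsilon^2(1-\epsilon^2)^j\ge\frac34\epsilon^2 .
$$

The total is at least $3T/(16B)\gtrsim T^{1/3}V^{2/3}$. ∎

## Appendix D: Auxiliary Derivations

**Lemma 1.** *Let $h\in\mathcal H$, let $(p,w)$ have mean $b\in\mathcal B_t$, and put $\theta=b^\top\Phi_th$. Then $|\theta|\le Hc_t$ and*

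$$
\ell_t(\theta)\le\tfrac12(\theta-x_t)^2+\mu\|h\|^2\le l_t^s(h;p,w).
$$

*For $|y|\le Hc_t$, the choice (11) is admissible and has loss exactly $\ell_t(y)$.*

*Proof.* The case $c_t=0$ is immediate. Otherwise, $\ell_t(\theta)=\frac12(\theta-x_t)^2+\mu\theta^2/c_t^2$ and $|\theta|\le c_t\|h\|$. This gives the first inequality, and $\Sigma\succeq0$ gives the second. In (11), the covariance is zero, the output is $y$, and $\|h_t\|=|y|/c_t\le H$. ∎

**Lemma 2.** *The labels of Algorithm 1 satisfy $|\xi_t|\le2X$. For all $|\theta|\le Hc_t$,*

$$
\ell_t(y_t)-\ell_t(\theta)\le\tfrac12(\tilde y_t-\xi_t)^2-\tfrac12(\theta-\xi_t)^2 .
$$

*Proof.* Drop the index $t$. The label bound follows from $|y|\le X/\kappa$. Put $\xi'=y+(x-\kappa y)$. Since $\kappa\ge1$,

$$
\ell(y)-\ell(\theta)\le(\kappa y-x)(y-\theta)-\tfrac12(y-\theta)^2=\tfrac12(y-\xi')^2-\tfrac12(\theta-\xi')^2 . \tag{29}
$$

If $(\tilde y-y)(x-\kappa y)\le0$, then $\xi=\xi'$ and $y$ lies between $\tilde y$ and $\xi$. So $|y-\xi|\le|\tilde y-\xi|$, and the claim follows.

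Otherwise $\xi=y$. By symmetry, assume $\tilde y>y$ and $x>\kappa y$. Then $y$ is the upper clipping level and $y<X/\kappa$, so $y=Hc_t\ge\theta$. Thus $(\kappa y-x)(y-\theta)\le0$. By (29), $\ell(y)-\ell(\theta)\le-\frac12(\theta-\xi)^2$, which suffices. ∎

**Lemma 3.** *Split $[1,T]$ into $Q$ intervals of length at most $L$, and let $\tau(t)$ be the start of the interval containing $t$. On every sequence,*

$$
\sum_t\|\hat z_t-z_t\|^2\le\sum_t\|\Pi_tq_t^{\tau(t)}-z_t\|^2+16Z^2Q\log(eL).
$$

*Proof.* The function $\varphi_t(v)=\exp(-\|v-z_t\|^2/(8Z^2))$ is concave where $\|v-z_t\|\le2Z$. By Jensen's inequality, $\varphi_t(\hat z_t)$ is at least the normalizing constant in (10).

Consider the Markov chain that starts at 1 and, after time $t$, moves from state $\tau$ to $t+1$ with probability $1/(t-\tau+2)$, staying at $\tau$ otherwise. The update (10) is the forward recursion of this chain. So the product of the normalizing constants is the mean of $\prod_t\varphi_t(\Pi_tq_t^{\tau_t})$ over its paths $(\tau_t)$.

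An interval of the chain lasts at least $j$ rounds with probability $1/j$, and exactly $j$ rounds with probability $1/(j(j+1))$. The given partition therefore has probability at least $(L(L+1))^{-Q}\ge(eL)^{-2Q}$. Keep only its term and take logarithms. ∎
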